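\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title[Failure of the steady turnpike property]{Failure of the steady turnpike property for optimal control problems governed by 2D nonlocal Cahn--Hilliard--Navier--Stokes equations}
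\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the distributed tracking problem for the two dimensional nonlocal Cahn--Hilliard--Navier--Stokes system on long time intervals, with time independent targets and a control acting on the fluid only. Suppose that the uniform mixture is linearly unstable. In every smooth bounded domain and for every viscosity, we find smooth targets for which, from any nonuniform initial concentration, time dependent forcing costs less per unit time than every steady state. For nonuniform initial concentrations close to the uniform one, optimal flows fail to settle for all large targets in an $L^1$-open and dense set of directions. For the Navier--Stokes equations of a single fluid, we give counterexamples to the steady turnpike property in every smooth bounded planar domain, with a suitable steady external force, and on the torus, with no external force.
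\end{abstract}

\maketitle

\section{Introduction}

Let two incompressible fluids of equal density fill a smooth bounded domain $\Omega\subset\R^2$. We write $u$ for the velocity of the mixture and $\varphi$ for the relative concentration. When a control force $U$ is applied to the fluid, the nonlocal Cahn--Hilliard--Navier--Stokes system reads
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\varphi_t+u\cdot\nabla\varphi&=\Delta\mu,\qquad \mu=a\varphi-J*\varphi+F'(\varphi),\\
u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla\pi&=\mu\nabla\varphi+h+U,\qquad \Div u=0,\\
\partial_n\mu=0,\quad u&=0\quad\text{on }\partial\Omega,\\
u(0)=u_0,\quad\varphi(0)&=\varphi_0 .
\end{aligned}\right.
\end{equation}
Here $\nu>0$ is the viscosity, $F$ is the potential, $J*$ is convolution over $\Omega$ with an interaction kernel, $a=J*1$, and $h$ is an external force. Weak solutions, strong solutions and uniqueness are treated in \cite{CFG,FGK,FGG}.

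First order optimality conditions for this system were obtained in \cite{FRS,BDM}. Biswas, Dharmatti and Mohan \cite{BDM} minimize
\begin{equation}\label{cost}
\mathcal J_T=\int_0^T\ell(u,\varphi,U)\dd t,\qquad
\ell=\frac12\|\varphi-\varphi_d\|^2+\frac\gamma2\|u-u_d\|^2+\frac\gamma2\|U\|^2,
\end{equation}
with $\gamma=1$. They also express global optimality through an exact second order expansion of the cost. These conditions do not tell us what an optimal flow looks like. The first case to understand is that of time independent $u_d$, $\varphi_d$, $h$ and a large horizon $T$. Should one then bring the mixture to the best steady state and hold it there?

A positive answer is called the \emph{steady turnpike property}. It is the usual reason for replacing a control problem by its stationary version. It holds for linear-quadratic problems under controllability and observability assumptions \cite{PZ1}, and there are local versions for nonlinear problems \cite{TZ,PZ2,TZZ}. The result closest to our setting is due to Zamorano \cite{Z}, who proved it for the two dimensional Navier--Stokes equations under smallness assumptions. The removal of the smallness of the target for nonlinear partial differential equations is raised as an open problem in \cite{P1,GZ}. It is known that large targets can destroy the uniqueness of the steady optimum \cite{P2}, and that periodic operation can be better than steady operation in finite dimensions \cite{BFG}. We are not aware of an earlier counterexample for \eqref{sys} or for the Navier--Stokes tracking problem.

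We answer the question in the negative. Let $m$ be the mean of $\varphi_0$. In (i) and (ii), the uniform mixture $\varphi\equiv m$ is assumed to be linearly unstable and $\varphi_0$ is nonconstant, while $\Omega$, $\nu$, $h$ and $u_d$ are arbitrary.
\begin{enumerate}
\item[(i)] There is a smooth $\zeta$ such that, for $\varphi_d=m+s\zeta$ and $\min\{s,s^2\}\ge C\gamma$, the optimal cost per unit time is smaller than the tracking error alone of every steady state, however strongly that state is forced (Theorem \ref{main1}).
\item[(ii)] The failure is generic. If $\varphi_0$ is uniformly close to $m$, then for $\zeta$ in an $L^1$-open and dense set and all large $s$, optimal concentrations spend a positive fraction of the time away from all steady concentrations (Theorem \ref{main2}).
\item[(iii)] For $\gamma\le1$, the threshold $s\sim\sqrt\gamma$ in (i) has the right order. If $h=u_d=0$, $F\in C^3$ and the uniform mixture is nondegenerate, then nothing beats steady operation when $\|\varphi_d-m\|_\infty\le c\sqrt\gamma$ (Theorem \ref{suff}).
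\item[(iv)] The property also fails for a single fluid, at every viscosity. With no-slip walls, this happens in every domain for suitable $h$ and $u_d$, although the steady optimum is unique and has global quadratic growth (Theorem \ref{wall}). On the torus, it happens with $h=0$ (Theorem \ref{torus}).
\end{enumerate}
We do not settle the case of a single fluid with no-slip walls and $h=0$.

The mechanism behind (i) and (ii) relies on the fact that the nonlocal Cahn--Hilliard equation is of second order. Steady concentrations satisfy a maximum principle, and hence have a modulus of continuity which does not depend on the velocity. Time averages have no such modulus. By exchanging tiny squares of fluid rapidly, one can equalize the averages over these squares without disturbing the rest of the mixture, because points have zero capacity. The instability of the uniform state restores the separation that is lost, so that the process can be repeated forever.

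The steady estimate adapts an argument for planar drift-diffusion equations from \cite{SSSZ}. Loss of continuity under time dependent drifts was shown, by a different construction, in \cite{SVZ}. We also use two classical ideas: doubly stochastic kernels are limits of measure preserving maps \cite{Br}, and permutations of squares are limits of incompressible flows \cite{BG}. The examples in (iv) use the well known fact that a rigidly rotating region carries any vortex placed inside it.

Section \ref{s2} contains the setting and the estimates for the concentration. In Section \ref{s3} we formulate the control problem and prove (i) and (ii). In Section \ref{s4} we use the second order expansion of \cite{BDM} to prove (iii) and the first part of (iv). Section \ref{s5} treats the torus.

\section{Mathematical Formulation}\label{s2}

\subsection{Functional Setting}
The domain $\Omega$ is bounded, connected and smooth. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$, and $\|\cdot\|_p$ for the norm of $L^p$. We set $V=H^1(\Omega)$, and $L^p_0$ is the space of $L^p$ functions with mean zero. Let $\mathcal N$ be the inverse of the Neumann operator $-\Delta$ on $L^2_0$, and let $\|\psi\|_*=\|\nabla\mathcal N\psi\|$. Bounded subsets of $L^2_0$ are precompact for $\|\cdot\|_*$, and on them this norm metrizes weak convergence.

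The spaces $\Gd$ and $\Vd$ are the closures in $L^2$ and $H^1$ of the smooth, compactly supported, divergence free fields. We denote by $P$ the orthogonal projection onto $\Gd$ and by $A=-P\Delta$ the Stokes operator, with $D(A)=H^2\cap\Vd$. We put $B(u)=P((u\cdot\nabla)u)$, $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$.

\subsection{Governing Equations}
The data satisfy $u_0\in\Vd$, $\varphi_0\in V\cap L^\infty$, $h,u_d\in\Gd$ and $\varphi_d\in L^2$. None of them depends on time. The mean $m$ of $\varphi_0$ is conserved and is fixed throughout. We always make the following standard hypotheses, as in \cite{BDM}.

\begin{assumption}\label{a1}
The kernel $J\in W^{1,1}(\R^2)$ is even, $a\ge0$ and $F\in C^2(\R)$. There are positive constants $C_0,\dots,C_4,q$ and $r\in(1,2]$ such that, for all $y\in\R$ and $x\in\Omega$,
\[
F''(y)+a(x)\ge\max\{C_0,\ C_1|y|^{2q}-C_2\},\qquad |F'(y)|^r\le C_3|F(y)|+C_4 .
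\]
\end{assumption}

We need to treat small and large deviations from $m$ together. For $\varepsilon\in[0,1]$, let
\[
f_\varepsilon(\psi)=a\psi+\int_0^\psi F''(m+\varepsilon y)\dd y,\qquad
\mathcal G\psi=\psi\nabla a-\nabla J*\psi ,
\]
and consider, with zero flux on $\partial\Omega$, the equation
\begin{equation}\label{E}\tag{$E_\varepsilon$}
\psi_t+u\cdot\nabla\psi=\Delta\big(f_\varepsilon(\psi)-J*\psi\big)
=\Div\big((a+F''(m+\varepsilon\psi))\nabla\psi+\mathcal G\psi\big).
\end{equation}
For $\varepsilon>0$, this is the first equation of \eqref{sys} for $\varphi=m+\varepsilon\psi$. For $\varepsilon=0$, it is the linearization at $m$.

By a \emph{velocity} we mean an element of $L^2(0,T;\Gd\cap L^\infty)$. It is \emph{smooth} if it belongs to $C_c^\infty((0,T)\times\Omega)$. A \emph{solution} of \eqref{E} is a bounded weak solution in $L^2(0,T;V)\cap H^1(0,T;V')$ with $\psi(0)\in L^\infty_0$.

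\subsection{Estimates for the Concentration}

\begin{lemma}\label{bounds}
Solutions of \eqref{E} satisfy, with constants independent of $u$ and $\varepsilon$,
\begin{gather}
\sup_{t\le T}\|\psi(t)\|_\infty+\|\nabla\psi\|_{L^2((0,T)\times\Omega)}\le C(T)\|\psi(0)\|_\infty,\label{b1}\\
\|\psi(t)\|_\infty\le C\|\psi\|_{L^2((t-1,t)\times\Omega)}\qquad(t\ge1).\label{b2}
\end{gather}
For $\varepsilon=1$, there is $R$, independent of $u$ and $\psi(0)$, such that
\begin{equation}\label{b3}
\|\psi(t)\|_\infty\le R\qquad(t\ge2).
\end{equation}
These bounds persist if $\psi$ is composed with measure preserving maps at finitely many instants.
\end{lemma}

\begin{proof}
We have $\|\mathcal G\psi\|_p\le2\|\nabla J\|_1\|\psi\|_p$ for every $p$. Test \eqref{E} with $|\psi|^{p-2}\psi$, where $p\ge2$. The transport term vanishes, and the inequalities of Young and H\"older give
\begin{equation}\label{lp}
\ddt\|\psi\|_p^p+C_0\big\|\nabla|\psi|^{p/2}\big\|^2\le Cp^2\|\psi\|_p^p .
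\end{equation}
The case $p=2$ and the usual Moser--Alikakos iteration \cite{Al} of \eqref{lp} yield \eqref{b1} and \eqref{b2}.

For $\varepsilon=1$, Assumption \ref{a1} gives $a+F''(m+\psi)\ge c(1+|\psi|^{2q})$. Put $g=|\psi|^q\psi$. Since $\psi$ has mean zero,
\[
\|\psi\|^{2q+2}\le C\iint|\psi(x)-\psi(y)|^{2q+2}\le C\iint|g(x)-g(y)|^2\le C\|\nabla g\|^2 .
\]Hence $\ddt\|\psi\|^2+c\|\psi\|^{2q+2}\le C\|\psi\|^2$. This bounds $\|\psi(t)\|$ for $t\ge1$ independently of $\psi(0)$, and \eqref{b3} follows from \eqref{b2}. The last assertion holds because rearrangements preserve all $L^p$ norms.
\end{proof}

Solutions exist for every velocity and every datum in $L^\infty_0$. Indeed, one truncates $F''$, applies Schauder's theorem, and removes the truncation by \eqref{b1}. The next lemma gives uniqueness and continuous dependence.

\begin{lemma}\label{stab}
Let $\psi,\bar\psi$ be solutions corresponding to $(u,\varepsilon)$ and $(\bar u,\bar\varepsilon)$, and let $\chi=\psi-\bar\psi$. Then
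\[
\sup_{t\le T}\|\chi\|_*^2+\int_0^T\|\chi\|^2\le C(\bar u,T)\Big(\|\chi(0)\|_*^2+\int_0^T\|f_\varepsilon(\bar\psi)-f_{\bar\varepsilon}(\bar\psi)\|^2+\|(u-\bar u)\psi\|^2\Big).
\]
\end{lemma}

\begin{proof}
Testing the difference of the equations with $\mathcal N\chi$, we get
\[
\frac12\ddt\|\chi\|_*^2+C_0\|\chi\|^2\le\big(f_{\bar\varepsilon}(\bar\psi)-f_\varepsilon(\bar\psi),\chi\big)+\big(\nabla J*\chi+\bar u\chi+(u-\bar u)\psi,\nabla\mathcal N\chi\big).
\]
The inequalities of Young and Gronwall complete the proof.
\end{proof}

\subsection{The Linearized System}
Let $\mathcal L\psi=(a+F''(m))\psi-J*\psi$. This is the Hessian of the free energy at the uniform mixture. Section \ref{s3} uses the following hypothesis.

\begin{assumption}[Spinodal regime]\label{a2}
There is $\psi\in L^2_0$ with $(\mathcal L\psi,\psi)<0$.
\end{assumption}

For example, take $F(y)=(y^2-1)^2$, $3m^2<1$ and $J(x)=10\delta^{-2}J_0(x/\delta)$, where $J_0\in C_c^\infty$ is a radial probability density. Both assumptions hold for small $\delta$. Indeed, $a\ge9/2$ in $\Omega$, while $(\mathcal L\psi,\psi)\to F''(m)\|\psi\|^2<0$ as $\delta\to0$ for smooth $\psi\ne0$.

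\begin{lemma}\label{grow}
Under Assumption \ref{a2}, there are $\alpha>0$ and $\psi_1\in L^\infty_0$, with $\|\psi_1\|_\infty=1$, such that $e^{\alpha t}\psi_1$ solves $(E_0)$ with $u=0$. Moreover, there are $T_0\ge1$, $\varepsilon_0\in(0,1]$ and a smooth function $\vartheta$ with $|\vartheta|\le1$ such that the solutions $\psi^\varepsilon$ of \eqref{E} with $u=0$ and $\psi^\varepsilon(0)=\psi_1$ satisfy
\begin{equation}\label{double}
\|\psi^\varepsilon(T_0)\|_1\ge(\psi^\varepsilon(T_0),\vartheta)>4|\Omega|\qquad(0\le\varepsilon\le\varepsilon_0).
\end{equation}
\end{lemma}

\begin{proof}
We have $(\mathcal L\psi,\psi)\ge\frac{C_0}2\|\psi\|^2-C\|\psi\|_*^2$ on $L^2_0$, and $J*$ is compact. Thus $(\mathcal L\psi,\psi)$ attains a negative minimum $-\alpha$ on $\{\|\psi\|_*=1\}$. A minimizer satisfies
\[
(a+F''(m))\psi_1=J*\psi_1-\alpha\mathcal N\psi_1+\text{const}.
\]
Hence $\psi_1\in V\subset L^4$. Then $J*\psi_1\in W^{1,4}$, and so $\psi_1\in L^\infty$. We normalize $\psi_1$, choose $T_0$ and $\vartheta$ so that \eqref{double} holds for $\varepsilon=0$, and apply Lemma \ref{stab}.
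\end{proof}

\section{Optimal Control Problem}\label{s3}

\begin{definition}[Admissible Class]
A triplet $(u,\varphi,U)$ is \emph{admissible} on $[0,T]$ if $u\in H^1(0,T;\Gd)\cap L^2(0,T;D(A))$ with $u(0)=u_0$, the function $\varphi-m$ solves $(E_1)$ with $\varphi(0)=\varphi_0$, and
\begin{equation}\label{U}
U=u_t+\nu Au+B(u)-P\big(\varphi\nabla J*\varphi-\tfrac12\varphi^2\nabla a\big)-h .
\end{equation}
A \emph{steady triplet} is a time independent solution of the same equations in $D(A)\times(V\cap L^\infty)\times\Gd$ whose concentration has mean $m$. We denote by $\mathcal S$ the set of the concentrations of all steady triplets.
\end{definition}

Equation \eqref{U} is the momentum equation of \eqref{sys}. Every $u$ as above belongs to exactly one admissible triplet. So does every control $U\in L^2(0,T;\Gd)$, by \cite[Theorem 2]{FGK}. We set
\[
\mathcal V_T=\inf_{\text{admissible}}\mathcal J_T,\qquad
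\lambda=\limsup_{T\to\infty}\frac{\mathcal V_T}T,\qquad
\lambda_{\rm s}=\inf_{\text{steady}}\ell .
\]
An admissible triplet is \emph{almost optimal} if $\mathcal J_T\le\mathcal V_T+1$.

\begin{definition}\label{settle}
We say that \emph{optimal flows do not settle} if there is $\delta>0$ such that, for all large $T$, every almost optimal triplet satisfies
\[
\big|\{t\in[0,T]:\dist_{L^2}(\varphi(t),\mathcal S)\ge\delta\}\big|\ge\delta T .
\]
\end{definition}

This excludes any steady turnpike, even one which is suboptimal or which switches between several steady states.

\begin{remark}\label{gap}
Optimal flows do not settle if $\lambda<d:=\inf_{\varphi\in\mathcal S}\frac12\|\varphi-\varphi_d\|^2$. Indeed, $\ell\ge0$ at all times, and $\ell\ge\frac12(\sqrt{2d}-\delta)^2>\lambda$ whenever $\dist(\varphi,\mathcal S)<\delta$ and $\delta$ is small. In the same way, $\lambda<\lambda_{\rm s}$ implies that almost optimal triplets keep a fixed $L^2$ distance from all steady triplets for a fixed fraction of the time.
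\end{remark}

\subsection{The Steady States}

\begin{lemma}\label{cont}
There is $C$ such that, whenever $\varphi=m+\psi\in\mathcal S$, $\delta<1/2$ and $B_{\sqrt\delta}(x_0)\subset\Omega$,
\[
\|\psi\|\le C,\qquad\osc_{B_\delta(x_0)}\psi\le\frac{C\|\psi\|}{\sqrt{\log(1/\delta)}} .
\]
\end{lemma}

\begin{proof}
By \eqref{b2}, \eqref{b3} and \eqref{lp}, we have $\|\psi\|\le C$ and $\|\psi\|_\infty+\|\nabla\psi\|\le C\|\psi\|$. All balls below are centered at $x_0$. Since
\[
\int_\delta^{\sqrt\delta}\Big(\osc_{\partial B_r}\psi\Big)^2\frac{\dd r}r\le2\pi\|\nabla\psi\|^2,
\]
there is $r\in(\delta,\sqrt\delta)$ with $\osc_{\partial B_r}\psi\le C\|\psi\|/\sqrt{\log(1/\delta)}$.

For $k\ge k_0:=\max_{\partial B_r}\psi$, let $E_k=B_r\cap\{\psi>k\}$, and test the equation with $g=(\psi-k)1_{E_k}\in H^1_0(B_r)$. The transport term vanishes, so that $C_0\|\nabla g\|\le\|\mathcal G\psi\|_\infty|E_k|^{1/2}$. By Sobolev's inequality $\|g\|\le C\|\nabla g\|_1$, the function $I(k)=\int g$ satisfies
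\[
I(k)\le M|E_k|^{3/2}=M(-I'(k))^{3/2},\qquad M=C\|\mathcal G\psi\|_\infty\le C\|\psi\| .
\]
It follows that $I(k)=0$ for $k\ge k_0+3M|B_r|^{1/2}$. Applying the same argument to $-\psi$, we obtain $\osc_{B_r}\psi\le\osc_{\partial B_r}\psi+Cr\|\psi\|$, which proves the claim.
\end{proof}

Fix a probability density $b\in C_c^\infty((0,1)^2)$. Given distinct points $x_1,\dots,x_n\in\Omega$ with dyadic coordinates and numbers $c_i$ with $\sum c_i=0$, we define, for small $\rho=2^{-j}$,
\begin{equation}\label{beta}
\beta_\rho=\sum_{i=1}^nc_ib_i,\qquad b_i(x)=\rho^{-2}b\big((x-x_i)/\rho\big).
\end{equation}
Steady states cannot distinguish a smooth function from a suitable sum of this form.

\begin{lemma}\label{blind}
Let $\zeta\in C_c^\infty(\Omega)\cap L^2_0$ and $\eta>0$. There are points $x_i$ and numbers $c_i$ as above such that, for all small $\rho$,
\[
\|\beta_\rho\|_1\le\|\zeta\|_1,\qquad|(\psi,\zeta-\beta_\rho)|\le\eta\|\psi\|\quad\text{whenever }m+\psi\in\mathcal S .
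\]
\end{lemma}

\begin{proof}
Cover the support of $\zeta$ by small dyadic squares $Q_i$ of equal size. Let $x_i$ be the lower left corner of $Q_i$, and let $c_i=\int_{Q_i}\zeta$. Then $|(\psi,\zeta-\beta_\rho)|\le\|\zeta\|_1\max_i\osc_{Q_i}\psi$, and Lemma \ref{cont} applies.
\end{proof}

\subsection{Construction of Time Dependent Controls}
A \emph{permutation} is a map $\Pi$ which permutes, by translations, finitely many dyadic squares of equal size compactly contained in $\Omega$, and fixes all other points.

\begin{definition}[Chain]
A \emph{chain} for \eqref{E} is a finite succession of arcs and jumps. An \emph{arc} is a solution for some velocity on a finite time interval. A \emph{jump} takes no time and replaces the current state $\psi$ by a weak limit of functions $\psi\circ\Pi_j$, where the $\Pi_j$ are permutations.
\end{definition}

\begin{lemma}\label{reset}
If $\psi,\psi'\in L^\infty_0$ and $\|\psi\|_1\ge2|\Omega|\|\psi'\|_\infty$, then one can jump from $\psi$ to $\psi'$.
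\end{lemma}

\begin{proof}
We may assume that $\psi\neq0$. Let $g$ be $\operatorname{sgn}\psi$ minus its mean. The kernel
\[
k(x,y)=|\Omega|^{-1}+\|\psi\|_1^{-1}\psi'(x)g(y)
\]
is nonnegative, has integral one in each variable, and satisfies $\int k(x,y)\psi(y)\dd y=\psi'(x)$.

Take a finite partition $(\Omega_i)$ of $\Omega$ into sets of small diameter. Split each $\Omega_i$ into pieces $\Omega_{ij}$ of measure $\iint_{\Omega_i\times\Omega_j}k$. Split each $\Omega_j$ into pieces $\Omega_{ij}'$ with these same measures. Up to an arbitrarily small set, $\Omega_{ij}$ and $\Omega'_{ij}$ are unions of the same number of dyadic squares of one generation. Choose a permutation $\Pi$ which sends the first squares to the second. As the partition is refined and the errors tend to zero, the image of Lebesgue measure under $(\mathrm{id},\Pi)$ tends weakly to $k\dd x\dd y$. Approximating $\psi$ in $L^2$ by continuous functions, we obtain $\psi\circ\Pi\rightharpoonup\psi'$.
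\end{proof}

\begin{lemma}\label{real}
Let $\psi$ be a chain of duration $T\ge0$, and let $\zeta\in L^2$. There are smooth velocities, on intervals $[0,T_j]$ with $T_j\downarrow T$, whose solutions $\psi_j$ with $\psi_j(0)=\psi(0)$ satisfy
\[
\|\psi_j(T_j)-\psi(T)\|_*\to0,\qquad
\int_0^{T_j}(\psi_j,\zeta)\to\int_0^T(\psi,\zeta),\qquad
\int_0^{T_j}\|\psi_j\|^2\to\int_0^T\|\psi\|^2 .
\]
Here $\psi(0)$ and $\psi(T)$ denote the first and last states of the chain.
\end{lemma}

\begin{proof}
By Lemma \ref{stab}, a velocity which approximates one piece of the chain also does so from all initial states that are close enough in $\|\cdot\|_*$. Working backwards from the last piece, we may therefore treat a single piece. For an arc, we approximate the velocity in $L^2$ and use \eqref{b1} and Lemma \ref{stab}. It remains to treat a jump from $\psi$ to $\psi\circ\Pi$.

Since $\Omega$ is connected, after subdividing the squares we can write $\Pi$ as a product of transpositions of adjacent squares. Such a transposition is the half turn of the rectangle formed by the two squares, followed by a half turn of each square.

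For a rectangle $\{|x_1|<l_1,\ |x_2|<l_2\}$, let $H=((x_1/l_1)^{2n}+(x_2/l_2)^{2n})^{1/n}$. This function is even and homogeneous of degree two. Hence all nontrivial orbits of $\nabla^\perp H$ have the same period, and after half of it the flow is $x\mapsto-x$. Multiply $\nabla^\perp H$ by a cutoff function of $H$ supported in $\{0<H<1\}$, and take $n$ large. The resulting flow realizes the half turn outside a set of arbitrarily small measure.

Consequently there is a smooth velocity $w$ on $[0,1]$ whose time one map $X$ makes $\|\psi\circ X^{-1}-\psi\circ\Pi\|$ as small as we wish. Let $\psi^\tau$ be the solution with initial state $\psi$ and velocity $\tau^{-1}w(t/\tau)$. Test its equation with the function transported by this velocity which equals $\theta$ at time $\tau$. By \eqref{b1},
\[
|(\psi^\tau(\tau)-\psi\circ X^{-1},\theta)|\le C\|\nabla\theta\|\int_0^\tau\big(\|\nabla\psi^\tau\|+\|\psi^\tau\|\big)\le C\sqrt\tau\,\|\nabla\theta\| .
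\]
We conclude by letting $\tau\to0$.
\end{proof}

The next lemma is the key step. It shows that unsteady stirring makes $\beta_\rho$ invisible on average, with almost no effect on the mixture.

\begin{lemma}\label{swap}
Fix a velocity on $[0,T]$, a state $\psi^0\in L^\infty_0$, the data $x_i,c_i$ in \eqref{beta}, and $\eta>0$. Let $\psi^\varepsilon$ be the solution of \eqref{E} starting from $\psi^0$. There is $\rho_0>0$ such that, for every dyadic $\rho\le\rho_0$ and every $\varepsilon\in[0,1]$, there is a chain $\tilde\psi$ for \eqref{E} of duration $T$, starting from $\psi^0$, with
\[
\|\tilde\psi-\psi^\varepsilon\|_{L^2((0,T)\times\Omega)}+\|\tilde\psi(T)-\psi^\varepsilon(T)\|_*+\Big|\int_0^T(\tilde\psi,\beta_\rho)\Big|<\eta .
\]
All its jumps are compositions with a permutation.
\end{lemma}

\begin{proof}
We keep the given velocity. At each multiple of $\tau=T/N$, we move the content of the square $x_i+(0,\rho)^2$ to the square $x_{i+1}+(0,\rho)^2$, with indices taken modulo $n$. The resulting chain satisfies \eqref{b1} uniformly in $\rho$, $N$ and $\varepsilon$.

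\textbf{Claim (1):} \emph{The first two terms tend to zero as $\rho\to0$, uniformly in $N$ and $\varepsilon$.} Consider chains $\tilde\psi_j$ with $\rho_j\to0$, $\varepsilon_j\to\varepsilon$ and arbitrary $N_j$. Let $\theta$ be smooth and vanish near all the points $x_i$. For large $j$, the jumps do not change $(\tilde\psi_j,\theta)$. This function of time is therefore bounded in $H^1(0,T)$.

Such functions $\theta$ are dense in $V$, since points have zero capacity in the plane. Along a subsequence, we thus have $\tilde\psi_j(t)\rightharpoonup\psi(t)$ for every $t$. The inequality $\|\chi\|^2\le\|\chi\|_*\|\nabla\chi\|$ and \eqref{b1} give strong convergence in $L^2((0,T)\times\Omega)$. We can now pass to the limit in the weak formulation for these $\theta$, and then extend it to all $\theta\in V$ by density. Uniqueness gives $\psi=\psi^\varepsilon$. Since $\psi^{\varepsilon_j}\to\psi^\varepsilon$ by Lemma \ref{stab}, the claim follows.

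\textbf{Claim (2):} \emph{For fixed $\rho$, the last term tends to zero as $N\to\infty$.} Let $y_i=(\tilde\psi,b_i)$. At each jump, $y_{i+1}(t+)=y_i(t-)$. Between jumps, the equation and \eqref{b1} give $|y_i'|\le g$, where $\int_0^Tg\le C(\rho)$. Therefore $|y_{i+1}(t+\tau)-y_i(t)|\le\int_t^{t+\tau}g$ for almost every $t<T-\tau$. Integrating, we get
\[
\Big|\int_0^Ty_{i+1}-\int_0^Ty_i\Big|\le C(\rho)\tau .
\]
The claim follows because $\sum c_i=0$.
\end{proof}

For the rest of this section, Assumption \ref{a2} is in force. We shall use the following chain for $(E_1)$, which we call the \emph{ladder of height $N$}. From any state with $\|\psi\|_1\ge2|\Omega|2^{-N}\varepsilon_0$, jump to $2^{-N}\varepsilon_0\psi_1$ and wait for time $T_0$ with $u=0$. By \eqref{double} and Lemma \ref{reset}, we can then jump to $2^{1-N}\varepsilon_0\psi_1$. Continue in this way until the arc starting from $\varepsilon_0\psi_1$ is completed. The ladder has duration $(N+1)T_0$, and its last state satisfies
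\begin{equation}\label{ladder}
\|\psi\|_1>4|\Omega|\varepsilon_0 .
\end{equation}

We write $\langle g\rangle_T=T^{-1}\int_0^Tg\dd t$.

\begin{lemma}[Repetition]\label{repeat}
Let $\zeta\in L^2$, $\psi^0\in L^\infty_0$ and $\kappa,K\in\R$. Let $I\subset[0,1]$ be compact, with $\varepsilon\|\psi^0\|_\infty\le\varepsilon_0$ on $I$. Suppose that, for each $\varepsilon\in I$, there is a chain for \eqref{E} starting from $\psi^0$, of some duration $T\ge1$, with
\begin{equation}\label{regen}
\|\psi(T)\|_1>2|\Omega|\|\psi^0\|_\infty,\qquad\langle(\psi,\zeta)\rangle_T>\kappa,\qquad\langle\|\psi\|^2\rangle_T<K .
\end{equation}
Then there is $\Gamma$ with the following property. For every $\varepsilon\in I\setminus\{0\}$, every $u_0$ and every nonconstant $\varphi_0$, there is an admissible triplet on $[0,\infty)$ such that
\begin{gather*}
\liminf_{T\to\infty}\langle(\varphi-m,\zeta)\rangle_T\ge\varepsilon\kappa,\qquad
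\limsup_{T\to\infty}\langle\|\varphi-m\|^2\rangle_T\le\varepsilon^2K,\\
\limsup_{T\to\infty}\langle\|u-u_d\|^2+\|U\|^2\rangle_T\le\Gamma .
\end{gather*}
\end{lemma}

\begin{proof}
By compactness, it suffices to treat $\varepsilon$ in a neighborhood of a given $\bar\varepsilon\in I$. By Lemma \ref{real}, we may assume that the chain for $\bar\varepsilon$ is a single arc with a smooth velocity $w$. Here we use that the $L^1$ norm is lower semicontinuous for $\|\cdot\|_*$.

By Lemma \ref{stab}, there is $\eta>0$ such that the inequalities \eqref{regen} hold, with a uniform margin, for the velocity $w$ whenever $|\varepsilon-\bar\varepsilon|\le\eta$ and $\|\psi(0)-\psi^0\|_*\le\eta$. By \eqref{b2}, after decreasing $\eta$, the final states lie in a set $Z$ which is bounded in $L^\infty$, compact for $\|\cdot\|_*$, and contained in $\{\|\psi\|_1>2|\Omega|\|\psi^0\|_\infty\}$.

Fix $\tau\in(0,1)$. For each such $\varepsilon$ and each state in $Z$, Lemmas \ref{reset} and \ref{real} provide a smooth velocity, of duration at most $\tau$, which brings this state to a distance less than $\eta$ from $\psi^0$. By Lemma \ref{stab}, the same velocity works for nearby states and nearby $\varepsilon$. By compactness, finitely many such return velocities suffice.

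We now alternate forever between $w$ and a suitable return velocity. By \eqref{b1} and the definition of $Z$, the solution is bounded in $L^\infty$ after the first use of $w$, uniformly in $\varepsilon$. If $\tau$ is small, the last two inequalities in \eqref{regen} hold over each full cycle. Only finitely many smooth velocities are used, so \eqref{U} bounds $u$ and $U$ uniformly. This gives the three estimates for $\varphi=m+\varepsilon\psi$.

It remains to enter the cycle from $(u_0,\varphi_0)$. We first stop the fluid by taking $u=(1-t/t_0)e^{-tA}u_0$ on $[0,t_0]$. By \eqref{b1}, $\|\varphi(t_0)-\varphi_0\|_*\le C\sqrt{t_0}$, so $\varphi(t_0)$ is nonconstant for small $t_0$. A sufficiently high ladder, followed by one jump, leads from $\varphi(t_0)-m$ to $\varepsilon\psi^0$. By Lemma \ref{real}, a smooth velocity brings us within $\varepsilon\eta$ of this state. This initial stage has finite duration and finite cost, and does not affect the limits.
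\end{proof}

\subsection{Failure of the Turnpike Property}

\begin{theorem}[Unsteady forcing is better]\label{main1}
Let Assumptions \ref{a1} and \ref{a2} hold. Fix $\nu>0$ and $h,u_d\in\Gd$. There is $c_0>0$ such that, for every $\theta\in(0,1)$, there are $\zeta\in C_c^\infty(\Omega)\cap L^2_0$ and $c_1>0$ with the following property. If
\[
\varphi_d=m+s\zeta,\qquad s>0,\qquad0<\gamma\le c_1\min\{s,s^2\},
\]
then, for every $u_0$ and every nonconstant $\varphi_0$ with mean $m$,
\begin{align}
\lambda&\le\tfrac12\|m-\varphi_d\|^2-c_0\min\{s,s^2\},\label{m1}\\
\lambda_{\rm s}\ge\inf_{\varphi\in\mathcal S}\tfrac12\|\varphi-\varphi_d\|^2&\ge\tfrac12\|m-\varphi_d\|^2-\theta c_0\min\{s,s^2\}.\label{m2}
\end{align}
In particular, $\lambda<\lambda_{\rm s}$ and optimal flows do not settle.
\end{theorem}

Thus, measured from the tracking error of the uniform mixture, steady forcing achieves at most the fraction $\theta$ of the possible improvement. For the cost of \cite{BDM}, where $\gamma=1$, the theorem applies to all large $s$. For small $\gamma$, it applies to targets which are close to $m$ in any given $C^k$ norm.

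\begin{proof}
Choose $\zeta_0\in C_c^\infty\cap L^2_0$ with $(\psi_1,\zeta_0)=3$. Let $\psi^\varepsilon$ be as in Lemma \ref{grow}. By Lemma \ref{stab}, there are $\varepsilon_1\in(0,\varepsilon_0]$ and $K$ such that
\[
\langle(\psi^\varepsilon,\zeta_0)\rangle_{T_0}>2,\qquad\langle\|\psi^\varepsilon\|^2\rangle_{T_0}<K-1\qquad(0\le\varepsilon\le\varepsilon_1).
\]
Put $c_0=\frac14\min\{\varepsilon_1,1/K\}$. Apply Lemma \ref{blind} to $\zeta_0$, with $\eta$ to be chosen, and set $\zeta=\zeta_0-\beta_\rho$. For $\varphi=m+\psi\in\mathcal S$, Lemmas \ref{cont} and \ref{blind} give
\[
\tfrac12\|m-\varphi_d\|^2-\tfrac12\|\varphi-\varphi_d\|^2\le s\eta\|\psi\|-\tfrac12\|\psi\|^2\le\min\{C\eta s,\tfrac12\eta^2s^2\}.
\]
We fix $\eta$ so small that \eqref{m2} holds. This fixes the points $x_i$ and the numbers $c_i$.

Next we fix $\rho$ small. By Lemma \ref{swap} and \eqref{double}, for every $\varepsilon\in[0,\varepsilon_1]$ there is a chain satisfying \eqref{regen} with $\psi^0=\psi_1$, $T=T_0$ and $\kappa=1$. Lemma \ref{repeat} then gives
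\[
\lambda\le\tfrac12\|m-\varphi_d\|^2-\varepsilon s+\tfrac12\varepsilon^2K+\tfrac12\gamma\Gamma\qquad(0<\varepsilon\le\varepsilon_1).
\]
For $\varepsilon=\min\{\varepsilon_1,s/K\}$, we have $\varepsilon s-\frac12\varepsilon^2K\ge2c_0\min\{s,s^2\}$. Hence \eqref{m1} holds with $c_1=2c_0/\Gamma$. The last assertion follows from Remark \ref{gap}.
\end{proof}

\begin{theorem}[Generic failure]\label{main2}
Let Assumptions \ref{a1} and \ref{a2} hold. Fix $\nu,\gamma>0$, $h,u_d\in\Gd$ and initial data with $0<\|\varphi_0-m\|_\infty\le\varepsilon_0$, where $\varepsilon_0$ is given by Lemma \ref{grow}. There is a set $\mathcal O\subset L^2_0$, open and dense in $L^2_0$ for the $L^1$ norm, with the following property. For every $\zeta\in\mathcal O$ there is $s_0$ such that, for all $s\ge s_0$, optimal flows for the target $\varphi_d=m+s\zeta$ do not settle.
\end{theorem}

\begin{proof}
Let $\mathcal K$ be the set of weak limits of averages $\langle\varphi_j-m\rangle_{T_j}$ of admissible concentrations, with $T_j\to\infty$. Let $\mathcal K_{\rm s}\subset\mathcal K$ consist of the limits which can be obtained with $\langle\dist(\varphi_j,\mathcal S)\rangle_{T_j}\to0$. Define
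\[
\sigma(\zeta)=\sup_{\psi\in\mathcal K}(\psi,\zeta),\qquad
\sigma_{\rm s}(\zeta)=\max\Big\{0,\sup_{\psi\in\mathcal K_{\rm s}}(\psi,\zeta)\Big\},\qquad
\mathcal O=\{\zeta\in L^2_0:\sigma(\zeta)>\sigma_{\rm s}(\zeta)\}.
\]
The set $\mathcal K$ is bounded in $L^\infty$ by Lemma \ref{bounds}. Hence $\sigma$ and $\sigma_{\rm s}$ are Lipschitz for the $L^1$ norm, and $\mathcal O$ is open.

\textbf{Claim (1):} \emph{Let $0<\kappa<\sigma(\zeta)$, and fix $x_i,c_i$ in \eqref{beta}. For all small $\rho$, there is an admissible triplet on $[0,\infty)$ with $\liminf\langle(\varphi-m,\zeta-\beta_\rho)\rangle_T\ge\kappa$ and $\limsup\langle\|u-u_d\|^2+\|U\|^2\rangle_T<\infty$.}

Choose $\kappa<\kappa'<\kappa''<\sigma(\zeta)$. For arbitrarily large $T'$, there is an admissible $\varphi=m+\psi$ with $\langle(\psi,\zeta)\rangle_{T'}>\kappa''$. Let $T\le T'$ be the last time at which $(\psi,\zeta)\ge\kappa'$. Then
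\[
\int_0^T\big((\psi,\zeta)-\kappa'\big)\dd t\ge(\kappa''-\kappa')T' .
\]
Since $\psi$ is uniformly bounded, $T$ is as large as we wish. Moreover, $\langle(\psi,\zeta)\rangle_T>\kappa'$.

For all small $\rho$, Lemma \ref{swap} and \eqref{b3} give a chain $\tilde\psi$ with
\[
\langle(\tilde\psi,\zeta-\beta_\rho)\rangle_T>\kappa',\qquad(\tilde\psi(T),\zeta)>\kappa,\qquad\|\tilde\psi(T)\|_\infty\le R .
\]
It follows that $\|\tilde\psi(T)\|_1\ge\kappa^2/(R\|\zeta\|^2)$. We can therefore append a ladder whose height does not depend on $T$ or $\rho$. Its contribution to $\int(\tilde\psi,\zeta-\beta_\rho)$ is bounded independently of $T$ and $\rho$, because $\|\beta_\rho\|_1\le\sum|c_i|$. If $T$ was chosen large enough, the average over the whole chain exceeds $\kappa$. By \eqref{ladder}, we may apply Lemma \ref{repeat} with $I=\{1\}$, $\psi^0=\varphi_0-m$ and $\zeta-\beta_\rho$ in place of $\zeta$. This proves the claim.

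\textbf{Claim (2):} \emph{The set $\mathcal O$ is dense.} The functions $\zeta\in C_c^\infty\cap L^2_0$ with $(\psi_1,\zeta)\ne0$ are dense, so we consider one of them. Choose $\psi^0=\pm\psi_1$ with $(\psi^0,\zeta)>0$. By Lemma \ref{stab}, for small $\varepsilon>0$ the solution of \eqref{E} on $[0,T_0]$ with $u=0$ and initial state $\psi^0$ satisfies \eqref{regen} with some $\kappa>0$. Lemma \ref{repeat} gives $\sigma(\zeta)>0$.

By Lemmas \ref{cont} and \ref{blind}, we can choose $x_i,c_i$ so that, for all small $\rho$,
\[
(\psi,\zeta-\beta_\rho)\le\tfrac14\sigma(\zeta)\qquad\text{whenever }m+\psi\in\mathcal S .
\]
This inequality passes to $\psi\in\mathcal K_{\rm s}$. For $\tau\in(0,1)$, put
\[
\zeta'=\zeta-\tau\beta_\rho=(1-\tau)\zeta+\tau(\zeta-\beta_\rho).
\]
Then $\sigma_{\rm s}(\zeta')\le(1-\frac34\tau)\sigma(\zeta)$. On the other hand, Claim (1) with the numbers $\tau c_i$ gives $\sigma(\zeta')\ge(1-\frac12\tau)\sigma(\zeta)$ for small $\rho$. Thus $\zeta'\in\mathcal O$, and $\|\zeta'-\zeta\|_1\le\tau\|\zeta\|_1$. Since $\tau$ is arbitrary, the claim follows.

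\textbf{Claim (3):} \emph{For $\zeta\in\mathcal O$ and large $s$, optimal flows do not settle.} Choose $\kappa$ with $\sigma_{\rm s}(\zeta)<\kappa<\sigma(\zeta)$. Claim (1) with $c_i=0$ gives
\[
\lambda\le\tfrac12s^2\|\zeta\|^2-s\kappa+C,
\]
where $C$ does not depend on $s$. Suppose that the property in Definition \ref{settle} fails for some $s$. Then there are almost optimal triplets with $T_j\to\infty$ and $\langle\dist(\varphi_j,\mathcal S)\rangle_{T_j}\to0$. Since $\ell\ge\frac12s^2\|\zeta\|^2-s(\varphi-m,\zeta)$, a weak limit $\psi\in\mathcal K_{\rm s}$ of their averages satisfies $(\psi,\zeta)\ge\kappa-C/s$. This is impossible when $s>C/(\kappa-\sigma_{\rm s}(\zeta))$.
\end{proof}

\section{Second order conditions and steady optimality}\label{s4}

As in \cite[Section 4]{BDM}, we now test the state equations with an adjoint state and keep the exact remainder. We first show that the threshold in Theorem \ref{main1} has the right order when $\gamma\le1$.

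\begin{theorem}[Sufficient condition]\label{suff}
Let Assumption \ref{a1} hold, with $F\in C^3$ and $h=u_d=0$. Suppose that $\psi=0$ is the only element of $L^2_0$ for which $\mathcal L\psi$ is constant. There is $c>0$ such that the following holds. If $\varphi_d$ has mean $m$ and $\|\varphi_d-m\|_\infty\le c\min\{1,\sqrt\gamma\}$, then $(0,m,0)$ is the unique optimal steady triplet. Moreover, every admissible triplet with $T\ge2$ satisfies
\[
\mathcal J_T\ge T\lambda_{\rm s}+\frac14\int_2^T\big(\|\varphi-m\|^2+\gamma\|u\|^2+\gamma\|U\|^2\big)\dd t-C,
\]
with $C$ independent of $T$. In particular, $\lambda\ge\lambda_{\rm s}$.
\end{theorem}

\begin{proof}
Put $\zeta=\varphi_d-m$. By the Fredholm alternative, there is $z\in L^2_0$ such that $\mathcal Lz-\zeta$ is constant. The bootstrap in Lemma \ref{grow} gives $\|z\|_\infty\le C\|\zeta\|_\infty$. The adjoint state $\eta=-\mathcal Nz$ then satisfies $\Delta\eta=z$ and $\|\nabla\eta\|_\infty\le C\|\zeta\|_\infty$.

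Let $\psi=\varphi-m$. For $t\ge2$, \eqref{b3} gives $\mu=F'(m)+\mathcal L\psi+\varrho$ with $|\varrho|\le C\psi^2$. Testing the equation for $\psi$ with $\eta$, we obtain
\[
\ell-\tfrac12\|\zeta\|^2+\ddt(\psi,\eta)=\tfrac12\big(\|\psi\|^2+\gamma\|u\|^2+\gamma\|U\|^2\big)+(\psi u,\nabla\eta)+(\varrho,z).
\]
For small $c$, the last two terms are bounded in absolute value by $\frac14(\|\psi\|^2+\gamma\|u\|^2)$. Applied to steady triplets, this proves the first assertion and gives $\lambda_{\rm s}=\frac12\|\zeta\|^2$. Integration over $[2,T]$ proves the second.
\end{proof}

We turn to a single fluid. If $\varphi_0=\varphi_d=m$, then $\varphi\equiv m$ and the problem reduces to
\begin{equation}\label{ns}
\ell=\tfrac12\|u-u_d\|^2+\tfrac12\|U\|^2,\qquad U=u_t+\nu Au+B(u)-h,
\end{equation}
up to the irrelevant factor $\gamma$. From now on, $\lambda$ and $\lambda_{\rm s}$ refer to \eqref{ns}. Any smooth time periodic flow can be reached from $u_0$ at finite cost. Hence $\lambda$ is at most the mean of $\ell$ over any such flow.

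In the next example, the global second order condition holds against all steady competitors and fails against a rotating one.

\begin{theorem}[Single fluid with walls]\label{wall}
For every smooth bounded domain $\Omega\subset\R^2$ and every $\nu>0$, there are divergence free $h,u_d\in C_c^\infty(\Omega)$ and a steady pair $(u^*,U^*)$ of \eqref{ns} such that every steady pair satisfies
\begin{equation}\label{qg}
\ell(u,U)\ge\ell(u^*,U^*)+\tfrac14\big(\|u-u^*\|^2+\|U-U^*\|^2\big),
\end{equation}
and yet $\lambda<\lambda_{\rm s}=\ell(u^*,U^*)$ for every $u_0\in\Vd$.
\end{theorem}

\begin{proof}
We may assume that $B_{3r_0}(0)\subset\Omega$, and we use polar coordinates $(r,\theta)$. Let $\chi$ be a smooth cutoff equal to one on $[0,2r_0]$ and supported in $[0,3r_0)$. Let $0\neq g\in C_c^\infty((0,r_0))$. For large constants $M$ and $\Lambda$, chosen in this order, put
\[
u^*=\Lambda\chi(r)x^\perp,\quad p=Mg(r)x^\perp,\quad h=\nu Au^*+p,\quad u_d=u^*-\nu Ap .
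\]
Since $B(u^*)=0$, the corresponding control is $U^*=-p$. Write $w=u-u^*$, $W=U-U^*$ and $\omega=\curl w$. On the support of $p$, we have
\[
(u^*\cdot\nabla)w+(w\cdot\nabla)u^*=\nabla(u^*\cdot w)-\Lambda\omega x+2\Lambda w^\perp .
\]
Each of these three terms is orthogonal to $p$ in $L^2$. For the last one, this holds because $g(r)x$ is a gradient. Therefore
\begin{gather}
(W,p)=\ddt(w,p)+(w,\nu Ap)+(B(w),p),\label{wp}\\
\ell(u,U)-\ell(u^*,U^*)=\tfrac12\|w\|^2+\tfrac12\|W\|^2-(B(w),p)-\ddt(w,p).\label{exp}
\end{gather}
If $w=\nabla^\perp\Psi$ in $B_{r_0}$, then
\begin{equation}\label{flux}
(B(w),p)=M\int g\,\omega\,w\cdot x=M\int g\,\Psi\,\partial_\theta\omega .
\end{equation}

\textbf{Claim (1):} \emph{For large $M$ and every $\Lambda$, we have $\lambda<\ell(u^*,U^*)$.} Take $w=\nabla^\perp\Psi$ with $\Psi=g(r)\cos(\theta-\Lambda t+g(r))$. Its vorticity is transported by $u^*$, so that $W=\nu Aw+B(w)$. Thus $\|w\|$ and $\|W\|$ are bounded independently of $t$, $M$ and $\Lambda$. Moreover, $(w,p)=0$, and \eqref{flux} gives
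\[
(B(w),p)=\pi M\int_0^{r_0}g^2(g')^2\,r\dd r .
\]
The right side of \eqref{exp} is therefore below $-1$ for large $M$. We fix such an $M$.

\textbf{Claim (2):} \emph{Inequality \eqref{qg} holds for large $\Lambda$.} Suppose that a steady pair violates it, and put $N=\|w\|+\|W\|$. By \eqref{exp} and \eqref{wp},
\begin{equation}\label{viol}
\tfrac18N^2<(B(w),p)\le CN .
\end{equation}
Hence $N\le C$. Here and below, constants do not depend on $\Lambda$. In $B_{2r_0}$, the vorticity satisfies
\begin{equation}\label{vort}
\Lambda\partial_\theta\omega+w\cdot\nabla\omega-\nu\Delta\omega=\curl W .
\end{equation}
Let $X(r)=\|w\|_{H^2(B_r)}$, and take $r_0\le r_1<r_2\le2r_0$ with $\delta=r_2-r_1$. Test \eqref{vort} with $\xi^2\omega$, where $\xi$ is a radial cutoff supported in $B_{r_2}$ and equal to one on $B_{r_1+\delta/2}$. The term containing $\Lambda$ vanishes. Using $\Delta w=\nabla^\perp\omega$ and interior elliptic estimates, we get
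\[
X(r_1)^2\le C\big(\|W\|^2+\delta^{-4}\|w\|^2+\delta^{-2}\|\omega\|_{L^2(B_{r_2})}^2+\delta^{-1}\|w\|\,\|\omega\|^2_{L^4(B_{r_2})}\big).
\]
By the Gagliardo--Nirenberg inequalities, the two squared norms of $\omega$ are at most $C\|w\|X(r_2)$ and $C\|w\|^{1/2}X(r_2)^{3/2}$, respectively. Young's inequality and $N\le C$ give
\[
X(r_1)^2\le\tfrac12X(r_2)^2+C\delta^{-4}N^2 .
\]
Iterating along radii whose successive gaps decrease by the factor $9/10$, we conclude that $X(r_0)\le CN$.

Finally, test \eqref{vort} with $g\Psi$, where $\Psi$ has mean zero in $B_{r_0}$. By \eqref{flux},
\[
\Lambda|(B(w),p)|\le C\big(\|W\|+X(r_0)+X(r_0)^2\big)\|w\|\le CN^2 .
\]
For large $\Lambda$, this contradicts \eqref{viol}.
\end{proof}

\section{Velocity tracking without an external force}\label{s5}

We finally consider \eqref{ns} on $\mathbb T^2=\R^2/(2\pi\mathbb Z)^2$ with $h=0$. The spaces $\Gd$ and $\Vd$ now consist of all periodic divergence free fields in $L^2$ and $H^1$. The target is the only datum at our disposal.

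The idea is that a fast rotation prevents a steady flow from holding a spiral pattern in place. An unsteady flow can let the spiral rotate, and shake it at a resonant frequency so that part of it survives time averaging.

\begin{theorem}[Single fluid on the torus]\label{torus}
For every $\nu>0$, there is a smooth, time independent, divergence free target $u_d$ on $\mathbb T^2$ such that the problem \eqref{ns} with $h=0$ satisfies $\lambda<\lambda_{\rm s}$ for every $u_0\in\Vd$.
\end{theorem}

\begin{proof}
Let $(u,v)_\nu=(u,v)+\nu^2(\Delta u,\Delta v)$, with norm $\|\cdot\|_\nu$, and denote time averages by $\langle\cdot\rangle$. On the torus, $(B(u),\Delta u)=0$. Hence, if $u_d=z+\nu^2\Delta^2z$, then for steady or time periodic $u$ the quantity $2\langle\ell\rangle$ differs by a fixed constant from
\[
\mathcal E(u)=\big\langle\|u-z\|_\nu^2+\|u_t+B(u)\|^2\big\rangle .
\]
We construct $z$ and a periodic $u$ such that $\mathcal E(u)$ is below the infimum of $\mathcal E$ over steady flows. The construction depends on a large integer $k$, and constants do not depend on $k$.

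\textbf{Step (1):} \emph{The periodic flow.} Let $\chi$ be a smooth cutoff equal to one on $[0,\frac12]$ and zero on $[1,\infty)$. Put
\[
e_1=\chi(|x|)x^\perp,\qquad e_2=\chi(|x|/3)x^\perp,\qquad u_E=k^7e_2+(k^6-k^7)e_1 .
\]
Then $B(u_E)=0$, and $u_E=k^6x^\perp$ in $B_{1/2}$. Let
\[
\tau=k^7t,\qquad n(\tau)=(\cos\tau,\sin\tau),\qquad\xi(t)=k^{-3}n(\tau).
\]
On the annulus $\mathcal A=\{1<|y|<2\}$, let $\Phi(y)=|y|+\arg y$. Both $\nabla\Phi$ and $e^{ik\Phi}$ are single valued. Fix a nonzero real radial function $f\in C_c^\infty(\mathcal A)$, and define
\begin{gather*}
w_p=\nabla^\perp\Psi,\qquad\Psi(t,x)=k^{-2}\operatorname{Re}\big[(fe^{ik\Phi})\big(k^2(x-\xi)\big)\,e^{-i\tau}\big],\\
u(t,x)=k^7e_2(x)+(k^6-k^7)e_1(x-\xi)+w_p(t,x).
\end{gather*}
We have $k^7e_2=\xi'+k^7(x-\xi)^\perp$ in $B_{3/2}$. Consequently, the vorticities of the first two terms are transported by $u$. In $B_{1/2}(\xi)$, the field $u-w_p$ equals $\xi'+k^6(x-\xi)^\perp$, and this rigid motion transports $\Psi$. Since $u$ has mean zero, it follows that $u_t+B(u)=B(w_p)$.

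The field $w_p$ is supported in a ball of radius $2k^{-2}$, and $|\nabla^jw_p|\le Ck^{1+3j}$. Therefore
\begin{equation}\label{sizes}
\|w_p\|_\nu\le Ck^5,\qquad\|u_t+B(u)\|\le Ck^3,\qquad\|u-u_E-w_p\|_\nu\le Ck^7|\xi|=Ck^4 .
\end{equation}

Let $\bar w=\langle w_p\rangle$, and use the variable $y=k^2x$. Since
\[
k\Phi(y-k^{-1}n)=k\Phi(y)-\nabla\Phi(y)\cdot n+O(k^{-1}),
\]
differentiation and averaging give, for large $k$,
\begin{equation}\label{mean}
\nabla_y\curl\bar w=k^5\big(\operatorname{Re}[Ge^{ik\Phi}]+O(k^{-1})\big),\qquad
G=-\frac{if|\nabla\Phi|^2\nabla\Phi}{2\pi}\int_0^{2\pi}e^{-i\nabla\Phi\cdot n(\tau)-i\tau}\dd\tau ,
\end{equation}
with support in $\mathcal A$. The integral has modulus $2\pi|\mathsf J_1(|\nabla\Phi|)|$, where $\mathsf J_1$ is the Bessel function. It does not vanish, because $1<|\nabla\Phi|<\sqrt2$. The Dirichlet integral is invariant under scaling, so $\|\bar w\|_\nu\ge ck^5$ for large $k$.

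We can thus fix $K$, independent of $k$, such that $\langle\|w_p\|_\nu^2\rangle-2K\|\bar w\|_\nu^2\le-k^{10}$. We choose $z=u_E+K\bar w$. By \eqref{sizes},
\begin{equation}\label{per}
\mathcal E(u)\le K^2\|\bar w\|_\nu^2-k^{10}+Ck^9 .
\end{equation}

\textbf{Step (2):} \emph{The steady flows.} Note that $\mathcal E(u_E)=K^2\|\bar w\|_\nu^2$. Let $v_k=u_E+w_k$ be a steady flow with $\mathcal E(v_k)\le\mathcal E(u_E)$ whose value is within $1$ of the steady infimum. Then
\begin{equation}\label{ap}
\|w_k\|_{H^2}+\|B(v_k)\|\le Ck^5,\qquad\mathcal E(v_k)\ge K^2\|\bar w\|_\nu^2-2K(w_k,\bar w)_\nu .
\end{equation}
In view of \eqref{per}, it suffices to show that $(w_k,\bar w)_\nu=o(k^{10})$ along a subsequence.

Let $D_k$ be the ball $|x|<3k^{-2}$, which corresponds to $|y|<3$. Since $H^1\subset L^8$, the mean of $\curl w_k$ over $D_k$ is $O(k^{11/2})$. Hence the mean of $\curl v_k$ over $D_k$ is $2k^6(1+o(1))$.

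By the Poincar\'e and Sobolev inequalities, $v_k$ differs on $D_k$ from the affine field with the same mean and mean gradient by at most $Ck^{-2}\|\nabla^2w_k\|\le Ck^3$. It follows that $N_k:=\|v_k\|_{L^\infty(D_k)}\ge ck^4$. Along a subsequence, the fields $\hat v_k(y)=v_k(k^{-2}y)/N_k$ therefore converge uniformly on $\{|y|<3\}$ to a nonzero affine field $\hat v$.

Let $\omega_k(y)$ be $k^{-5}(\curl w_k)(k^{-2}y)$ minus its mean over $\{|y|<3\}$. This sequence is bounded in $H^1$. Since $\curl u_E$ is constant on $D_k$, the identity $v_k\cdot\nabla\curl v_k=\curl B(v_k)$ and \eqref{ap} give
\begin{equation}\label{tr}
\hat v_k\cdot\nabla\omega_k=\curl Y_k,\qquad\|Y_k\|_{L^2(|y|<3)}\le Ck^2/N_k\le Ck^{-2}.
\end{equation}
Passing to a further subsequence, we may assume that $e^{ik\Phi}\nabla\omega_k\rightharpoonup Z$ in $L^2(\mathcal A)$.

Multiply \eqref{tr} by $e^{ik\Phi}$ and a test function. The right side is $O(k^{-1})$, so that $\hat v\cdot Z=0$. Next, $\omega_k$ is precompact in $L^2$, and hence $e^{ik\Phi}\omega_k\rightharpoonup0$. Since
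\[
e^{ik\Phi}\nabla^\perp\Phi\cdot\nabla\omega_k=\Div\big(e^{ik\Phi}\omega_k\nabla^\perp\Phi\big),
\]
we also have $\nabla^\perp\Phi\cdot Z=0$. Thus $Z=0$ almost everywhere on the set where $\hat v\cdot\nabla\Phi\ne0$. Now
\[
|y|^2\,\hat v\cdot\nabla\Phi=|y|\,(\hat v\cdot y)+\hat v\cdot y^\perp
\]
is real analytic on $\mathcal A$. It cannot vanish identically. Indeed, $|y|$ is not a rational function, so both polynomials $\hat v\cdot y$ and $\hat v\cdot y^\perp$ would have to vanish, and then $\hat v=0$. We conclude that $Z=0$.

By \eqref{mean}, it follows that $(\Delta w_k,\Delta\bar w)=(\nabla\curl w_k,\nabla\curl\bar w)=o(k^{10})$. Finally, $|(w_k,\bar w)|\le Ck^5\|\bar w\|\le Ck^4$. Hence $(w_k,\bar w)_\nu=o(k^{10})$, which completes the proof.
\end{proof}

\begin{remark}
The set of admissible states does not depend on $h$, $u_d$ or $\varphi_d$. Therefore $\sqrt\lambda$ and $\sqrt{\lambda_{\rm s}}$ are Lipschitz functions of these data in $L^2$. The inequality $\lambda<\lambda_{\rm s}$ in Theorems \ref{main1}, \ref{wall} and \ref{torus} thus persists on an open set of data. By Remark \ref{gap}, it rules out a steady turnpike in each case. We have not identified the optimal long time regime itself, and we do not know whether it is periodic.
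\end{remark}

\end{document}
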